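# On the Complexity of Testing Additive Models under Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of testing whether a black-box model of $n$ features is additive, when distance is measured under an arbitrary unknown data distribution. For independent features this is direct sum testing, and $O(1/\varepsilon)$ model queries suffice. For dependent features with large ranges, we show that the optimal number of queries, given $s\ge C/\varepsilon$ unlabeled samples, is
$$\Theta\left(\frac1\varepsilon\left(1+\frac{\log n}{\log(\varepsilon^{-1}\log n)}+\frac ns\right)\right).$$
The optimal total of samples and queries is therefore $\Theta(\sqrt{n/\varepsilon}+1/\varepsilon)$. Our tester is non-adaptive and never rejects an additive model. The matching lower bounds apply to adaptive testers with two-sided error.

## 1 Introduction

An additive model $f(x)=f_1(x_1)+\dots+f_n(x_n)$ is completely described by one curve per feature [18]. Partial dependence plots [13] and accumulated local effects [2] draw such curves for any black box, and they recover the functions $f_i$ up to constants when the model is additive. Before treating the curves as a full description, one would like to check that the model has no interactions on the data.

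In property testing, this task is called *direct sum testing*. It is well understood for independent features: $O(1/\varepsilon)$ queries distinguish an additive function from one that differs from every additive function with probability more than $\varepsilon$ [6, 10]. Features in real data are dependent, however, and a model can behave differently on the data and on the artificial points at which it is probed [21, 23]. For arbitrary distributions and feature ranges, the best bound we know of is the elementary $O(n/\varepsilon)$, and we know of no lower bound that grows with $n$. We therefore ask:

> *How many samples and model evaluations does it take to test additivity when the features may be arbitrarily dependent?*

We answer this question up to absolute constants:

1. We give a tester for every sample budget above a constant times $1/\varepsilon$ (Theorem 1). Its cost does not depend on the feature ranges. At constant $\varepsilon$, it uses $O(\sqrt n)$ samples and queries, or $O(n)$ samples and $O(\log n/\log\log n)$ queries.
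2. We show that no dimension-free tester exists, even when the distribution is known and the features are pairwise independent (Theorem 2a).
3. We prove a matching trade-off between samples and queries (Theorem 2b). This settles the complexity of distribution-free direct sum testing over large alphabets (Corollary 1).

## 2 Related work

### 2.1 Interaction detection and direct sum testing

Hooker [20] and Friedman and Popescu [14] detect interactions by evaluating a model at recombined data points. Hooker [21] describes how such evaluations mislead under dependence.

Direct sum testing was introduced in [9]. Dinur and Golubev [10] gave a four-query test on product domains for outputs in $\mathbb F_2$. Bogdanov and Prakriya [6] gave one for every abelian group, and further tests are analyzed in [24]. These works are the closest to ours. We use a test of this kind as a subroutine (Lemma 1) and claim no novelty for it.

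### 2.2 Distribution-free testing

Distribution-free testing was defined in [16]. Juntas [7] and low-degree polynomials over the reals [3, 12] have dimension-free testers, while monotone conjunctions require polynomially many queries [8, 15]. The word "additive" in [3, 12] refers to a different property, $f(x+y)=f(x)+f(y)$.

Halevy and Kushilevitz [17] turn a uniform tester and a local corrector into a distribution-free tester. This applies to additive functions of binary features, whose local correction is studied in [1, 4]. It gives no alphabet-free bound, because two distinct additive functions on $\Sigma^n$ can differ on only a $1/|\Sigma|$ fraction of the domain.

Our hard instances hide one special coordinate for each support point, as in [8, 15]. They also switch behavior according to closeness to the data, as in the attack of [23].

## 3 Notation and definition of additivity testing

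Features take values in a finite set $\Sigma$ of arbitrary size, such as the floating-point numbers. A model is a function $f:\Sigma^n\to G$, where $G$ is a nontrivial abelian group. Regression corresponds to $G=\mathbb R$. The data distribution on $\Sigma^n$ is $D$. For $B\subseteq[n]=\{1,\dots,n\}$, we write $x_B$ for a restriction and $D_B$ for a marginal.

Throughout, $n\ge2$ and $0<\varepsilon\le1/4$. We let $L$ be the least positive integer with $(L/\varepsilon)^L\ge n$, so that
$$L=\Theta\left(1+\frac{\ln n}{\ln(\varepsilon^{-1}\ln n)}\right).$$

**Definition 1 (Additivity).** A function $F$ from a finite product $\Omega_1\times\dots\times\Omega_K$ to an abelian group is *additive* if $F(x)=\sum_jF_j(x_j)$ for some functions $F_j$. For a distribution $\mu$, let $\operatorname{dist}_\mu(F)$ be the minimum of $\Pr_\mu[F\ne H]$ over additive $H$.

**Definition 2 (Tester).** An *$(s,Q)$-tester* receives $s$ independent unlabeled samples from $D$ and evaluates $f$ at no more than $Q$ points of $\Sigma^n$. For every $D$, it must accept each additive $f$ with probability at least $2/3$, and reject each $f$ with $\operatorname{dist}_D(f)>\varepsilon$ with probability at least $2/3$.

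The elementary tester fixes a point $o$ and checks $f(x)-f(o)=\sum_i\big(f(x_i,o_{-i})-f(o)\big)$ on $O(1/\varepsilon)$ samples $x$. It makes $O(n/\varepsilon)$ queries.

**Definition 3 (Four-point test).** Let $\mu$ be a product distribution on $K\ge2$ variables. Draw $x,y\sim\mu$ independently. Draw a size uniformly from $\{1,\dots,K-1\}$, and then a uniform set $S\subset[K]$ of that size. Accept if
$$F(x)+F(y)=F(x_S,y_{\bar S})+F(y_S,x_{\bar S}).$$
For $K\le1$, the test always accepts.

**Lemma 1 (cf. [6, 10, 24]).** *For every abelian group and every product distribution $\mu$, the four-point test always accepts an additive function. It rejects any $F$ with probability at least $c_0\operatorname{dist}_\mu(F)$, where $c_0=1/11664$.*

Appendix A proves this version for completeness.

## 4 Theoretical analysis

### 4.1 A tester for dependent features

An example shows why Lemma 1 does not suffice. Let half of the features be copies of a fair bit $a$, and the other half copies of an independent fair bit $a'$. Take $f(x)=\prod_ix_i\in\mathbb R$. On the data $f=aa'$, so $\operatorname{dist}_D(f)=1/4$. Under the product of the marginals, however, $f$ vanishes except with probability $2^{-n}$.

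Our tester removes the dependence gradually, along a tree of feature subsets. It checks all nodes of the tree at once, so we need two lemmas that bound a *sum* of many error probabilities by the failure probability of a single check. The first is a standard anti-concentration fact.

**Lemma 2.** *Let $Y_1,\dots,Y_K$ be independent, finitely supported random elements of $G$. Suppose $\Pr[\sum_jY_j\ne0]\le\delta\le1/4$. Then there are constants $\kappa_j\in G$ with $\sum_j\Pr[Y_j\ne\kappa_j]\le2\delta$.*

*Proof.* Write $u(Y)=1-\max_g\Pr[Y=g]$. Adding an independent variable cannot decrease $u$. Hence each $Y_j$ and each partial sum has $u\le\delta$.

Let $Y,Y'$ be independent, with $a=u(Y)\le1/2$ and $a'=u(Y')\le1/2$. The sum of their modes is taken by $Y+Y'$ with probability at most $(1-a)(1-a')+aa'$. Any other value has probability at most $(1-a)a'+a(1-a')$, which is no larger than the first bound. Thus
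$$1-2u(Y+Y')\le(1-2a)(1-2a').$$
By induction, $1-2\delta\le\exp\big(-2\sum_ju(Y_j)\big)$. The claim follows because $-\ln(1-2\delta)\le4\delta$. ∎

The second lemma says that an additive approximation of a vector-valued function can be made to respect what each output sees of each input. Its proof compares a matching with a vertex cover, as is common in monotonicity testing [11].

**Lemma 3.** *Let $X=(X_1,\dots,X_K)$ have a product law $\mu$ on a finite set $\prod_j\Omega_j$. Let $F=(F_c)_{c\in\mathcal C}$ take values in $G^{\mathcal C}$, with $\mathcal C$ finite. Suppose that $F_c(x)$ depends only on $(\tau_{j,c}(x_j))_j$, for given maps $\tau_{j,c}$. If $\beta=\operatorname{dist}_\mu(F)\le1/4$, then there are functions $h_{j,c}$ such that, with probability at least $1-5\beta$,*
$$F_c(X)=\sum_jh_{j,c}(\tau_{j,c}(X_j))\quad\text{for all }c\in\mathcal C.$$

*Proof.* Let $H=\sum_jH_j$ be a closest additive function. Say that $a,a'\in\Omega_j$ *conflict* if, for some $c$, we have $\tau_{j,c}(a)=\tau_{j,c}(a')$ but $H_j(a)_c\ne H_j(a')_c$.

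Put symmetric weights $w_j(a,a')\ge0$ on conflicting pairs, subject to $\sum_{a'}w_j(a,a')\le\Pr[X_j=a]$ for all $a$. Choose them to maximize $m_j=\sum_{a,a'}w_j(a,a')$. Let $E_j$ be the set of $a$ whose constraint is tight, so that $\Pr[X_j\in E_j]\le m_j$.

By maximality, no two elements outside $E_j$ conflict. Outside $E_j$ we can therefore write $H_j(a)_c=h_{j,c}(\tau_{j,c}(a))$ for all $c$. It remains to show that $\sum_jm_j\le4\beta$.

Draw independent pairs $(X_j,X'_j)$ as follows. The pair equals a conflicting pair $(a,a')$ with probability $w_j(a,a')$. It equals $(a,a)$ with probability $\Pr[X_j=a]-\sum_{a'}w_j(a,a')$.

Form $X''$ from $X$ by replacing $X_j$ with $X'_j$ at the first index where they differ, if there is one. Given the set of indices where they differ, the pairs are still independent and each is exchangeable. Hence $X''\sim\mu$.

If a replacement occurs, some $c$ has $F_c(X)=F_c(X'')$ and $H(X)_c\ne H(X'')_c$. Then $F\ne H$ at $X$ or at $X''$. Consequently,
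$$2\beta\ge1-\prod_j(1-m_j)\ge1-e^{-\sum_jm_j},$$
which gives $\sum_jm_j\le4\beta$. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for all $\Sigma$, $G$ and $s\ge C/\varepsilon$, there is an $(s,Q)$-tester with*
$$Q\le\frac C\varepsilon\left(L+\frac ns\right).$$
*The tester is non-adaptive and always accepts an additive model.*

*Proof.* Fix $o\in\Sigma^n$ and query $f(o)$. Subtracting this value changes neither additivity nor distance, so assume $f(o)=0$. Put $r=\lceil1/\varepsilon\rceil$ and $b=rL$, so that $b^L\ge n$. Let $k\in[n]$ be a parameter, and put $\ell=\lceil n/k\rceil$.

**The forest.** Partition $[n]$ into $k$ nonempty *blocks* of size at most $\ell$. Build a tree whose root holds all the blocks. Split any node that holds $k'\ge2$ blocks into $\min(b,k')$ children that hold nearly equal numbers of blocks. This tree has depth at most $L$ and fewer than $2k$ *nodes*.

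Below each block, attach its individual features as *leaves*. Leaves do not count as nodes, and a *vertex* is a node or a leaf. Take $r$ copies of the resulting tree. Write $B_v$ for the feature set of a vertex $v$. The children of each node $v$ partition $B_v$.

**The coloring.** We color the vertices of the forest so that:

- **(P1)** distinct vertices of the same color have disjoint feature sets;
- **(P2)** children of the same node have different colors.

We use three disjoint palettes: $r$ root colors, $2b$ inner colors for the other nodes, and $\max(r,\ell)$ leaf colors. Each root gets its own color.

The other nodes are colored from the top down. Consider a node of the original tree that is not a block. Its copies and the copies of its ancestors use at most $rL=b$ inner colors. Pick $b$ other inner colors and number them modulo $b$. Give color $a+t$ to the $t$-th child of this node in the $a$-th copy. Likewise, give the $t$-th leaf of a block in the $a$-th copy the leaf color $a+t$ modulo $\max(r,\ell)$.

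Siblings receive different colors, which is (P2). Copies of the same vertex also receive different colors, as do copies of a vertex and of one of its ancestors. No other pairs have intersecting feature sets, so (P1) holds.

**The tester.** Fix a color $c$, and suppose that each vertex $v$ of this color is assigned some $y^v\in\Sigma^{B_v}$. Let $f_c((y^v)_v)$ be the value of $f$ at the point that equals $y^v$ on each $B_v$ and equals $o$ elsewhere. By (P1), this is well defined and costs one query.

Let $X^v\sim D_{B_v}$ be independent over all nodes $v$. Each costs one sample. For a non-root vertex $v$, let $X^{\uparrow v}$ be the restriction of its parent's variable to $B_v$. Define
$$P_c=f_c((X^v)_v)\ \text{ for root and inner colors},\qquad R_c=f_c((X^{\uparrow v})_v)\ \text{ for inner and leaf colors}.$$

One round consists of the following checks, each run with fresh samples.

1. For each inner color $c$, run the four-point test on $P_c$, as a function of the variables $X^v$ of that color.
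2. Run the four-point test on the vector $(R_c)_{c\text{ leaf}}$, as a function of the variables $X^v$ of the blocks.
3. Check that
$$\sum_{c\text{ root or inner}}P_c=\sum_{c\text{ inner or leaf}}R_c.\tag{1}$$

In checks 1 and 2, each $X^v$ counts as a single variable, so the underlying distributions are products. The tester runs $T=40/c_0$ rounds and accepts if every check passes.

**Cost.** A round uses at most five samples per node, hence at most $10kr$ samples. It makes $O(b+\ell)$ queries. Choose $k=\min(n,\lfloor s/(10rT)\rfloor)$, which is at least 1 when $C$ is large. Then $\ell=O(1+n/(\varepsilon s))$, which gives the stated bound on $Q$.

**Completeness.** If $f$ is additive, write $f=\sum_if_i$ with $f_i(o_i)=0$. The functions in checks 1 and 2 are then additive. Both sides of (1) equal $\sum_v\sum_{i\in B_v}f_i(X^v_i)$, where $v$ ranges over the nodes.

**Soundness.** Let $\alpha_c$ and $\beta$ be the distances from additivity of the functions in checks 1 and 2. Let $\delta$ be the probability that (1) fails, and put $\sigma=\sum_c\alpha_c+\beta+\delta$. We claim that
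$$\sigma\le1/20\quad\Longrightarrow\quad\operatorname{dist}_D(f)\le\varepsilon/2.\tag{2}$$

Assume $\sigma\le1/20$. For each inner color $c$, choose functions $\phi_v$ such that $P_c=\sum_v\phi_v(X^v)$ except with probability $\alpha_c$. Here $v$ ranges over the nodes of color $c$. By (P2), these nodes have distinct parents, so $(X^{\uparrow v})_v$ has the same law as $(X^v)_v$. Therefore also $R_c=\sum_v\phi_v(X^{\uparrow v})$ except with probability $\alpha_c$. For a root $v$, set $\phi_v=f$.

For a leaf color $c$, property (P2) shows that $R_c$ sees at most one feature of each block variable $X^v$. Apply Lemma 3, with $\tau_{v,c}$ equal to that feature, or constant if there is none. Summing over leaf colors gives additive functions $A_v$ on $\Sigma^{B_v}$ such that, except with probability $5\beta$,
$$\sum_{c\text{ leaf}}R_c=\sum_{v\text{ block}}A_v(X^v).$$

For each node $v$, define a function on $\Sigma^{B_v}$ by
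$$\psi_v=\begin{cases}\phi_v-A_v&\text{if $v$ is a block},\\ \phi_v-\sum_{w\text{ child of }v}\phi_w&\text{otherwise}.\end{cases}$$
Substituting the approximations into (1) shows that $\sum_v\psi_v(X^v)=0$, except with probability at most
$$\delta+2\sum_c\alpha_c+5\beta\le5\sigma\le1/4.$$
The summands are independent. Lemma 2 therefore gives constants $\kappa_v$ with
$$\sum_v\Pr_{x\sim D}[\psi_v(x_{B_v})\ne\kappa_v]\le10\sigma\le1/2.$$

One of the $r$ trees contributes at most $1/(2r)\le\varepsilon/2$ to this sum. Within that tree, telescoping gives, for every $x$,
$$f(x)=\sum_{v\text{ node}}\psi_v(x_{B_v})+\sum_{v\text{ block}}A_v(x_{B_v}).$$
By a union bound, $f$ equals the additive function $\sum_v\kappa_v+\sum_vA_v$ except with $D$-probability at most $\varepsilon/2$. This proves (2).

Now let $\operatorname{dist}_D(f)>\varepsilon$, so that $\sigma>1/20$. By Lemma 1, the rejection probabilities of the checks in one round sum to at least $c_0/20$. The checks are independent, so all $T$ rounds pass with probability at most $e^{-2}<1/3$. ∎

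*Remark 1.* A query can contain pieces from many depths of the tree. At constant $\varepsilon$, the cost of the inner checks is therefore the *sum* of the depth and the branching factor. Balancing the two gives $\log n/\log\log n$.

*Remark 2.* Testing each leaf color under its own product distribution would need a fresh sample for every leaf. Lemma 3 lets check 2 use only two samples per block, which is what makes the sample cost sublinear in $n$.

### 4.2 Matching lower bounds

**Assumption 1.** The feature range satisfies $|\Sigma|\ge2(n/\varepsilon)^{20}$.

Choose a prime $q$ with $(n/\varepsilon)^{20}\le q\le|\Sigma|$, and identify $\mathbb F_q$ with a subset of $\Sigma$. Note that $q\ge2^{60}$. Fix a nonzero $\gamma\in G$. Let $\operatorname{agr}(x,z)$ be the number of coordinates on which $x$ and $z$ agree.

A hard instance starts from points $x^1,\dots,x^N\in\mathbb F_q^n$ and a threshold $t\le n$. Both may be random, while $N$ is fixed with $q^{3/2}\le N\le q^2$. We call the instance *separated* if $\operatorname{agr}(x^a,x^{a'})<t$ whenever $a\ne a'$. The distribution $D$ outputs $x^a$ for a uniform index $a$.

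Independently for each $a$, draw a *mark* $\xi_a\sim\mathrm{Bernoulli}(2\varepsilon)$ and an independent uniform *pivot* $i_a\in[n]$. Define
$$e(z)=\sum_{a=1}^N\xi_a\,\mathbf 1[z_{i_a}=x^a_{i_a}]\,\mathbf 1[\operatorname{agr}(z,x^a)\ge t]\,\gamma.\tag{3}$$
Each summand is an effect of a single feature that is switched on only near one data point.

**Lemma 4.** *For a separated instance, $\operatorname{dist}_D(e)>\varepsilon$ with probability at least $0.99$.*

*Proof.* Separation gives $e(x^a)=\xi_a\gamma$. We first reduce the additive functions to a small family, using a lattice argument as in [19].

Encode $x$ by the vector in $\{0,1\}^{[n]\times\mathbb F_q}$ with ones at the positions $(i,x_i)$. An additive function is a homomorphism $\mathbb Z^{nq}\to G$ applied to this encoding.

Any set of encodings has a subset of size at most $n^2q$ that generates the same lattice. To see this, start with a maximal linearly independent subset, of size $d\le nq$. By Hadamard's inequality, its lattice has covolume at most $n^{d/2}$. An integer lattice has covolume at least 1, so the index in the full lattice is at most $n^{d/2}$. Adding an encoding outside the current lattice at least halves the index. In total, at most $d(1+\frac12\log_2n)\le n^2q$ encodings are needed.

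For each list of at most $n^2q$ indices with labels in $\{0,\gamma\}$, fix one additive function that fits the list, if one exists. This gives a family $\mathcal H$ of size at most $(2N+1)^{n^2q}$ that does not depend on the marks. Suppose an additive function agrees with $e$ on some set of data points. The member of $\mathcal H$ that fits a generating subset then agrees with $e$ on the whole set. So $\mathcal H$ always contains a closest additive function.

A fixed member of $\mathcal H$ errs at each $x^a$ independently, with probability at least $\min(2\varepsilon,1-2\varepsilon)=2\varepsilon$. By the Chernoff bound, it makes at most $\varepsilon N$ errors with probability at most $e^{-\varepsilon N/4}$. Since $n^2\le q^{1/10}$ and $\varepsilon\ge q^{-1/20}$, the union bound over $\mathcal H$ is at most
$$\exp\big(q^{1.1}\ln(3q^2)-q^{1.45}/4\big)<0.01.\qquad∎$$

Say that a query set $Z$ *exposes* an index $a$ if $\xi_a=1$ and there are $z,z'\in Z$ with
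$$z_{i_a}=z'_{i_a}=x^a_{i_a},\qquad\operatorname{agr}(z',x^a)<t\le\operatorname{agr}(z,x^a).$$
Let $\omega$ record the tester's coins, its samples and their indices. Define
$$\pi=\sup_{\omega}\ \max_{|Z|\le Q}\ \Pr[Z\text{ exposes some index}\mid\omega].$$
The next lemma handles adaptivity by comparing transcript probabilities, as in [22].

**Lemma 5.** *Suppose that the instance is separated with probability at least $0.99$. If an $(s,Q)$-tester is correct for every resulting $D$, then $\pi\ge2/5$.*

*Proof.* Independently of everything else, draw $g(z)=\sum_ig_i(z_i)$ with independent values $g_i(y)$, for $i\in[n]$ and $y\in\Sigma$, in the subgroup generated by $\gamma$. If this subgroup is finite, the values are uniform. Otherwise, $m\gamma$ has probability proportional to $e^{-|m|/(100N)}$. In both cases, $N$ shifts of individual values by $\pm\gamma$ multiply the probability of an array of values by at least $e^{-1/100}\ge0.99$.

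Suppose that $Z$ exposes no index. On $Z$, each summand of (3) is then either identically zero or equal to $\mathbf 1[z_{i_a}=x^a_{i_a}]\gamma$. So adding $e$ to $g$ has the same effect on $Z$ as at most $N$ such shifts. For every answer vector $y$, it follows that
$$\Pr[(g+e)|_Z=y\mid\omega]\ge0.99(1-\pi)\Pr[g|_Z=y].$$

Given $\omega$, the tester is deterministic. Sum the inequality over its accepting transcripts $(Z,y)$ and average over $\omega$. Since $g$ is additive, the tester accepts $g+e$ with probability at least $0.99(1-\pi)\cdot\frac23$.

On the other hand, $\operatorname{dist}_D(g+e)=\operatorname{dist}_D(e)$. By Lemma 4, the tester accepts $g+e$ with probability at most $\frac13+0.02$. The two bounds give $\pi\ge2/5$. ∎

**Theorem 2.** *Under Assumption 1, every $(s,Q)$-tester satisfies*
$$\text{(a)}\quad Q\ge\frac{L}{160\,\varepsilon},\qquad\qquad\text{(b)}\quad(s+1)\,Q\ge\frac{n}{40\,\varepsilon}.$$
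*Part (a) holds even for testers that only have to work for one fixed, known distribution, whose features are pairwise independent.*

*Proof of (a).* Let the data points be the $q^2$ sequences $(u+vi)_{i\in[n]}$ with $u,v\in\mathbb F_q$. Two of them agree in at most one coordinate, so every threshold $t>1$ gives a separated instance. The distribution is fixed and pairwise independent. Its samples reveal nothing about the threshold, the marks or the pivots.

First take $t=n$. An index can then be exposed only if its data point is marked and queried. Hence $\pi\le2\varepsilon Q$, and Lemma 5 gives
$$Q\ge\frac1{5\varepsilon}.\tag{4}$$
If $n<8$, then $L\le2$, and (4) implies both (a) and (b). From now on, assume $n\ge8$. We show that
$$Q\ln Q\ge\frac{\ln n}{80\,\varepsilon}.\tag{5}$$
If $Q>n^{1/8}$, this follows from (4), so assume $Q\le n^{1/8}$.

Take $t=ne^{-U}$, with $U$ uniform on $[0,\frac18\ln n]$. Fix $Z$ with $|Z|\le Q$. Write $m_{a,z}=\operatorname{agr}(z,x^a)$ and $M_a=\max_{z\in Z}m_{a,z}$. Only indices in $I=\{a:M_a\ge n^{7/8}\}$ can be exposed.

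For any point $z$ and any $h$ indices, inclusion–exclusion gives
$$\sum_am_{a,z}\le n+h^2/2.\tag{6}$$
Suppose that $h=\lceil2n^{1/8}\rceil\le3n^{1/8}$ indices all had $m_{a,z}\ge n^{7/8}$. Then (6) would give $2n\le n+4.5\,n^{1/4}$, which is false for $n\ge8$. Thus $|I|\le2n^{1/8}Q\le2n^{1/4}$. Applying (6) to $I$, we obtain
$$\sum_{a\in I}m_{a,z}\le n+2\sqrt n\le2n\quad\text{for each }z\in Z.\tag{7}$$

For $a$ to be exposed, it must be marked, and some query $z$ with $m_{a,z}<t\le M_a$ must agree with $x^a$ at the pivot. The mark, the pivot and the threshold are independent. Omitting terms with $m_{a,z}=0$, we get
$$\Pr[a\text{ is exposed}]\le2\varepsilon\sum_{z\in Z}\frac{m_{a,z}}n\cdot\frac{8\ln(M_a/m_{a,z})}{\ln n}.$$
Let $S_a=\sum_zm_{a,z}\ge M_a$. A distribution on at most $Q$ points has entropy at most $\ln Q$, so
$$\sum_zm_{a,z}\ln(M_a/m_{a,z})\le\sum_zm_{a,z}\ln(S_a/m_{a,z})\le S_a\ln Q.$$
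By (7), $\sum_{a\in I}S_a\le2nQ$. Hence $\pi\le32\,\varepsilon Q\ln Q/\ln n$, and Lemma 5 yields (5).

If $L=1$, part (a) follows from (4). Otherwise, suppose $Q\le(L-1)/(80\varepsilon)$. The minimality of $L$ then gives
$$Q\ln Q\le\frac{L-1}{80\,\varepsilon}\ln\frac{L-1}\varepsilon<\frac{\ln n}{80\,\varepsilon},$$
which contradicts (5). Therefore $Q>(L-1)/(80\varepsilon)\ge L/(160\varepsilon)$. ∎

*Proof of (b).* We may assume $n\ge8$ and $Q\le n/\varepsilon$. Draw $N=\lceil q^{3/2}\rceil$ independent uniform points of $\mathbb F_q^n$, and take $t=4$. Separation fails with probability at most $N^2n^4/q^4\le4n^4/q<0.01$.

Fix $\omega$ and $Z$. The points whose indices were not sampled remain uniform. One of them agrees with some query in at least four coordinates with probability at most $QNn^4/q^4<0.01$.

Now consider a sampled index $a$. Exposure requires its pivot to lie among the agreements of $x^a$ with a query that has at most three agreements. There are at most $3Q$ such coordinates. So $a$ is exposed with probability at most $2\varepsilon\cdot3Q/n$.

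Altogether $\pi\le6\varepsilon sQ/n+0.01$. By Lemma 5, $sQ\ge n/(16\varepsilon)$. ∎

Theorems 1 and 2 together give the formula in the abstract. They also determine the usual measure of distribution-free complexity, which charges for samples and queries alike.

**Corollary 1.** *Under Assumption 1, the minimum of $s+Q$ over all testers is $\Theta(\sqrt{n/\varepsilon}+1/\varepsilon)$.*

*Proof.* The lower bound follows from (4) and Theorem 2(b). For the upper bound, apply Theorem 1 with $s=\lceil C(\sqrt{n/\varepsilon}+1/\varepsilon)\rceil$. Only the term $L/\varepsilon$ needs checking. If $L\le2$, it is at most $2/\varepsilon$. If $L\ge3$, then $((L-1)/\varepsilon)^2<n$, so $L/\varepsilon\le2\sqrt n$. ∎

*Remark 3.* The sample requirement in Theorem 1 is necessary up to its constant. In the proof of (b), we also have $\pi\le2\varepsilon s+QNn^4/q^4$. Letting $q\to\infty$ shows that, for $n\ge4$, a tester whose costs do not depend on $\Sigma$ needs $s\ge1/(5\varepsilon)$.

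## 5 Conclusion

We found the optimal trade-off between samples and queries for testing additivity under arbitrary feature dependence. At constant accuracy and with large feature ranges, dependence raises the number of model evaluations from a constant to $\Theta(\log n/\log\log n)$, however much unlabeled data is available. With only $s$ samples, a further $\Theta(n/s)$ evaluations are necessary and sufficient. The results hold for every nontrivial abelian output group.

**Limitations and future work.** Our distance counts exact disagreements, so it does not distinguish weak interactions from strong ones. As is standard in distribution-free testing, acceptance is guaranteed only for models that are additive on the whole domain. The lower bounds require a feature range of size polynomial in $n/\varepsilon$, and we do not determine the complexity for smaller ranges. We have not optimized the constants. Testing for interactions beyond a given order, and tolerant testing in squared error, are natural next questions.

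## Appendix A: Proof of Lemma 1

Additive functions clearly pass the test. Let $\rho(F)$ be the rejection probability, and put $\eta=\operatorname{dist}_\mu(F)$. We may assume $K\ge2$. We treat small and large distances separately, following the scheme of [5], and merge variables as in [4].

**Small distance.** We show that $\eta\le1/72$ implies $\rho(F)\ge\eta/18$.

Subtract a closest additive function, so that $\Pr[F\ne0]=\eta$. For $g\ne0$, let $I_g=\mathbf 1[F=g]$ and $p_g=\mathbb EI_g$. We have $\mathbb E[I_g\mid x_j=a]\le1/2$ for every value $a$ of positive probability. Otherwise the additive function $\mathbf 1[x_j=a]\,g$ would be closer to $F$ than zero is.

Put $h_g=\sum_j(\mathbb E[I_g\mid x_j]-p_g)$ and $w_g=\mathbb Eh_g^2=\mathbb E[I_gh_g]\le p_g$. The summands of $h_g$ are independent, centered and bounded by $1/2$ in absolute value. Hence $\mathbb Eh_g^4\le w_g/4+3w_g^2$. By Hölder's inequality and $w_g\le1/72$,
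$$w_g^4\le p_g^3\,\mathbb Eh_g^4\le\tfrac7{24}\,p_g^3w_g.$$
Since $7/24<8/27$, we get $W:=\sum_{g\ne0}w_g\le2\eta/3$.

Write $u=(x_S,y_{\bar S})$ and $v=(y_S,x_{\bar S})$. The set $S$ contains a given index with probability $1/2$. It contains two given indices with probability $\frac{K-2}{3(K-1)}\le\frac13$. The orthogonal Hoeffding decomposition of each $I_g$ therefore gives
$$\Pr[F(x)=F(u)\ne0]=\sum_{g\ne0}\mathbb E\big[\mathbb E[I_g\mid x_S]^2\big]\le\eta^2+\frac W2+\frac{\eta-W}3.$$
The same bound holds with $v$ in place of $u$.

Suppose that $F(x)\ne0$ and the test passes. Then $F(y)\ne0$, or both $F(u)$ and $F(v)$ are nonzero, or one of $F(u),F(v)$ equals $F(x)$. The pairs $(x,y)$ and $(u,v)$ both have law $\mu\otimes\mu$, so the first two cases contribute at most $\eta^2$ each. Hence
$$\rho(F)\ge\eta-2\eta^2-2\left(\eta^2+\frac W2+\frac{\eta-W}3\right)=\frac{\eta-W}3-4\eta^2\ge\frac\eta{18}.$$

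**Large distance.** We show by induction on $K$ that
$$\eta\ge\frac1{216}\quad\Longrightarrow\quad\rho(F)\ge\frac1{3888}\cdot\frac{K+1}{3(K-1)}.\tag{8}$$
For $K=2$ and fixed $y$, the test compares $F(x)$ with the additive function $F(x_1,y_2)+F(y_1,x_2)-F(y)$. So $\rho(F)\ge\eta$. For $K\ge3$ and $\eta\le1/72$, the small-distance bound gives (8).

Now let $K\ge3$ and $\eta>1/72$. Write $F^{ij}$ for $F$ viewed as a function of $K-1$ variables, with $x_i$ and $x_j$ merged into one. We claim that at most one pair $\{i,j\}$ has $\operatorname{dist}_\mu(F^{ij})<1/216$.

Suppose that two different pairs $\{i,j\}$ and $\{i',j'\}$ do, with closest additive functions $H$ and $H'$. Fix all variables outside $\{i,j\}$ so that $H\ne H'$ has conditional probability below $2/216$. At least one of $x_{i'},x_{j'}$ is now fixed, so $H'$ becomes a function of $x_i$ plus a function of $x_j$. The merged term of $H$ is thus within $2/216$ of such a sum. This gives $\eta<3/216$, a contradiction.

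Next, merge a uniformly random pair and run the test on $F^{ij}$. The induced subset of $[K]$ is uniform given its size. It has size $m\in\{1,\dots,K-1\}$ with probability
$$\frac1{K-2}\left(\frac{m-1}{K-1}+\frac{K-1-m}{K-1}\right)=\frac1{K-1}.$$
So $\rho(F)$ is the average of $\rho(F^{ij})$ over all pairs. By the induction hypothesis,
$$\rho(F)\ge\left(1-\frac2{K(K-1)}\right)\frac1{3888}\cdot\frac K{3(K-2)}=\frac1{3888}\cdot\frac{K+1}{3(K-1)}.$$
This proves (8). Its right-hand side exceeds $c_0$, so the two cases together give $\rho(F)\ge c_0\eta$. ∎
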